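\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\title{An Oracle Inequality for Ensemble Classification\\ using Shifted Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Ensemble classifiers are commonly tuned by cross validation, and the tuning is justified by comparison with an oracle that knows the distribution of the data. For the Super Learner with jointly selected weights and threshold, \citet{xu} showed that the weighted misclassification risk exceeds that of the oracle by $O(\log n/\sqrt n)$. Their proof invokes a general Bernstein-type oracle inequality. The shortest alternative known to us rests on Hoeffding's lemma.

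We give a self-contained proof that needs neither. Once the centered losses are shifted to have mean one, the theorem reduces to one observation about their products: a new factor leaves the expectation unchanged, and a repeated factor at most doubles it. The proof gives the remainder $O(\sqrt{\log n/n})$, both in expectation and almost surely.

\section{Introduction}

Choosing a classification rule from data is a routine task in medical research, where the two kinds of error seldom have the same cost. A rule typically consists of a risk score and a threshold. In the Super Learner (SL) of \citet{sl}, the score is a weighted combination of the scores from a library of learners. \citet{xu} proposed \textit{joint thresholding}, in which the weights and the threshold are selected together by minimizing a cross-validated weighted misclassification risk. Their main theorem states that, over a grid of polynomial size, this selection comes within $O(\log n/\sqrt n)$ of the best selection, where $n$ is the sample size.

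Proofs of such results fall broadly into those that track the variance of the loss and those that use only its range. \citet{dudoit} developed finite sample risk bounds for a general class of cross-validation schemes. \citet{vaart} proved oracle inequalities of the first kind in terms of Bernstein pairs; Xu et al.\ computed such a pair for their loss and applied Theorem 2.3 of that paper. The second kind of proof is shorter. It uses the exponential bound of \citet{hoeffding}, and is standard for selection from a finite class \citep[Chapter 8]{dgl}. \citet{soft} recently followed it for a cross-validated ensemble. In the present problem it already gives the rate $\sqrt{\log n/n}$, so our contribution is the proof and not the rate.

Exponential moments can be avoided in proving tail bounds for a single sum. \citet{su} used the stability of a randomized selection rule, and \citet{kuszmaul} gave a combinatorial argument. The work closest to ours is that of \citet[Sections 2 and 3]{hh}. Building on \citet{jor} and \citet{ik}, they proved a Chernoff bound by expanding a power of a Bernoulli sum and separating new indices from repeated ones. Our Lemma~\ref{lem} is their calculation, adapted to variables in $[0,2]$.

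We observe that, after a shift of the losses, this calculation proves the oracle inequality directly, with no tail bound as an intermediate step. We call the approach \textit{shifted moments}. The shift gives the same mean to every candidate rule, every training set and both directions of error, so that one bound serves for all of them.

Section~\ref{setup} defines the loss and the two selectors. Section~\ref{standard} recalls the argument by exponential moments, and Section~\ref{proposal} describes ours and states the theorem. Section~\ref{folds} applies it to $D$-fold cross validation, and Section~\ref{discussion} discusses its scope. The complete proof is in the appendix.

\section{Weighted Misclassification Loss and Joint Thresholding}\label{setup}

We work in the setting of \citet[Section 4 and Appendix A3]{xu}. The observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent with common distribution $P$, and $Y_i\in\{0,1\}$. For $\lambda\in(0,1)$, a rule $Q$ has loss
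\[
L_\lambda(y,Q(x))=\lambda\ind\{Q(x)=0,\,y=1\}+(1-\lambda)\ind\{Q(x)=1,\,y=0\}
\]
and risk $R_\lambda(Q)=\int L_\lambda(y,Q(x))\,dP(x,y)$. Both lie in $[0,1]$.

A split is a random vector $S\in\{0,1\}^n$, independent of the data. Observations with $S_i=0$ form the training set, whose empirical distribution is $P_S^0$. The other $n^1=n^1(S)\ge1$ observations form the test set. We write $\E_S$ for the average over splits with the data held fixed, and $\E$ for expectation over the data. Fitting the learners $\Psi_1,\ldots,\Psi_K$ to the training set gives the rules
\[
Q_\theta(P_S^0)(x)=\ind\Big\{\sum_{k=1}^K\alpha_k\Psi_k(P_S^0)(x)\ge c\Big\},
\]
where $\theta=(\alpha,c)$ ranges over a nonrandom finite grid $\Theta_n$. The split-averaged risk and its cross-validated estimate are
\[
r(\theta)=\E_S R_\lambda(Q_\theta(P_S^0)),\qquad
\hat r(\theta)=\E_S\frac1{n^1}\sum_{i:S_i=1}L_\lambda\big(Y_i,Q_\theta(P_S^0)(X_i)\big).
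\]
Joint thresholding selects a minimizer $\hat\theta$ of $\hat r$ over $\Theta_n$, and the oracle selects a minimizer $\tilde\theta$ of $r$. The quantity to be bounded is the excess risk
\[
\Delta=r(\hat\theta)-r(\tilde\theta)\ge0 .
\]

Xu et al.\ assume a grid of polynomial size and a test set that is a nonnegligible fraction of the sample. Let $m=1/\E_S(1/n^1)$ be the harmonic mean size of the test set. We require
\begin{equation}\label{assume}
\#\Theta_n\le n^q\qquad\text{and}\qquad m\ge\gamma n
\end{equation}
for constants $q<\infty$ and $\gamma>0$. The second condition holds in particular if every test set has at least $\gamma n$ members.

\section{Oracle Inequality with Exponential Moments}\label{standard}

For comparison, the shortest existing argument that we know has the following steps; see \citet[Chapter 2]{blm} for Steps 2--4.
\begin{enumerate}
\item Bound $\Delta$ by $2\max_\theta|\hat r(\theta)-r(\theta)|$, fix a split, and condition on its training set.
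\item Prove Hoeffding's lemma: a centered loss $\xi$ satisfies $\E e^{u\xi}\le e^{u^2/8}$ for all real $u$. The usual proof reduces to a two-point distribution by convexity, bounds the second derivative of its log moment generating function, and applies Taylor's theorem.
\item Multiply these bounds over the test observations.
\item Bound a maximum of exponentials by their sum, apply Jensen's inequality, and choose $u$. Then average over splits.
\end{enumerate}
The analytic work lies in Step 2. High central moments can be used in its place, but one must then count the index patterns that survive in the expansion of a centered sum.

\section{Oracle Inequality with Shifted Moments}\label{proposal}

We replace each centered loss $\xi_i$ by $W_i=1+\xi_i$, or by $W_i=1-\xi_i$ for errors in the other direction. These variables lie in $[0,2]$ and have mean one. Take a product of fewer than $p$ of them, and multiply it by one more, drawn uniformly from the test set. The expectation is unchanged unless the index is a repeat. A repeat has probability less than $p/n^1$ and costs at most a factor of two. Each multiplication therefore costs at most a factor of $1+p/n^1$.

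This observation takes the place of Steps 2 and 3. Bounding a maximum of $p$th powers by their sum then gives the following result.

\begin{theorem*}
Under \eqref{assume}, for every $\lambda\in(0,1)$,
\[
\E_S R_\lambda(Q_{\hat\theta}(P_S^0))\le
\E_S R_\lambda(Q_{\tilde\theta}(P_S^0))+O\bigg(\sqrt{\frac{\log n}{n}}\bigg).
\]
The inequality holds in expectation over the data. It also holds with probability at least $1-n^{-2}$, and hence almost surely for all large $n$. The implied constant depends only on $q$ and $\gamma$.
\end{theorem*}

The proof is given in Appendix A1.

Since $\sqrt{\log n}\le\log n$ for $n\ge3$, this contains the theorem of Xu et al. The two sides of their inequality are functions of the data, and its mode of convergence is left implicit. The result of \citet{vaart} on which it rests is a bound in expectation. Our statement covers that reading, as well as the readings in probability and almost surely.

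\section{Application to $D$-fold Cross Validation}\label{folds}

In practice, joint thresholding uses stacked out-of-fold predictions. Let $V(1),\ldots,V(D)$ be a fixed partition of the indices into nonempty folds, and let $Z_{ik}$ be the score that learner $k$ gives to $X_i$ when trained without the fold of $i$. Let $S$ choose $V(d)$ as the test set with probability $\#V(d)/n$. Then
\[
\hat r(\theta)=\frac1n\sum_{i=1}^nL_\lambda\Big(Y_i,\ind\Big\{\sum_{k=1}^K\alpha_kZ_{ik}\ge c\Big\}\Big),
\qquad \E_S\frac1{n^1}=\frac Dn .
\]
The first expression is the criterion of Xu et al. The second shows that the theorem applies with $\gamma=1/D$, whether or not the folds have equal sizes. A partition drawn independently of the data is handled by conditioning on it.

\section{Summary and Discussion}\label{discussion}

We derived the asymptotic optimality of joint thresholding from an elementary bound on products. The proof shares with Section~\ref{standard} the initial comparison of risks and the familiar replacement of a maximum by a sum; for the latter with powers, see for example \citet[Section 1.2]{su}. What it removes is the concentration estimate between them. There are no Bernstein pairs, moment generating functions or index patterns to control, and no tail to integrate. Beyond independence, the bound in expectation uses only the triangle inequality and Jensen's inequality. The price is a larger numerical constant than Hoeffding's lemma would give.

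The argument applies unchanged to any loss with values in $[0,1]$. It does not need bounded scores, and $K$ may grow with $n$ provided \eqref{assume} holds. Like the original theorem, it concerns minimizers over a grid and rules fitted on training sets. It makes no claim about the numerical search for a minimizer, or about the rule refitted on the whole sample.

\section*{Appendix}
\section*{A1. Theoretical Justification}

We first bound the moments of one average, then those of the excess risk, and finally choose the exponent. Throughout, $p$ is a positive integer and $\|U\|_p=(\E|U|^p)^{1/p}$.

\begin{lemma}\label{lem}
Let $W_1,\ldots,W_t$ be independent, with values in $[0,2]$ and mean one. Their average $\overline W$ satisfies $\E\overline W^{\,p}\le(1+p/t)^p$.
\end{lemma}

\begin{proof}
Let $M=W_{i_1}\cdots W_{i_j}$, where $0\le j<p$ and indices may repeat. If $i\notin\{i_1,\ldots,i_j\}$, then $\E(MW_i)=\E M$ by independence. For the remaining $i$, of which there are fewer than $p$, we have $\E(MW_i)\le2\,\E M$ because $M\ge0$. Averaging over $i$, and then over $(i_1,\ldots,i_j)\in\{1,\ldots,t\}^j$, gives
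\[
\E\overline W^{\,j+1}\le(1+p/t)\,\E\overline W^{\,j}.
\]
Apply this for $j=0,\ldots,p-1$.
\end{proof}

\begin{theorem}\label{finite}
For every finite grid $\Theta_n$ and every positive integer $p$,
\[
\E\big[(1+\Delta/2)^p\big]\le 2\,\#\Theta_n\,(1+p/m)^p .
\]
\end{theorem}

\begin{proof}
For $\theta\in\Theta_n$ and $\sigma=\pm1$, put $A_{\theta,\sigma}=1+\sigma\{\hat r(\theta)-r(\theta)\}\ge0$. Fix $\theta$, $\sigma$ and a split $s$. Conditionally on the training observations, the variables
\[
W_i=1+\sigma\big\{L_\lambda\big(Y_i,Q_\theta(P_s^0)(X_i)\big)-R_\lambda(Q_\theta(P_s^0))\big\},\qquad s_i=1,
\]
are independent, lie in $[0,2]$ and have mean one. By Lemma~\ref{lem}, their average $\overline W_s$ satisfies $\|\overline W_s\|_p\le1+p/n^1(s)$ conditionally, and hence unconditionally. Since $A_{\theta,\sigma}=\E_S\overline W_S$ is a finite convex combination of these averages, the triangle inequality gives
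\[
\|A_{\theta,\sigma}\|_p\le\E_S(1+p/n^1)=1+p/m .
\]
Because $\hat r(\hat\theta)\le\hat r(\tilde\theta)$, we have $2+\Delta\le A_{\hat\theta,-1}+A_{\tilde\theta,+1}\le2\max_{\theta,\sigma}A_{\theta,\sigma}$. Therefore
\[
\E\big[(1+\Delta/2)^p\big]\le\sum_{\theta,\sigma}\E A_{\theta,\sigma}^p\le2\,\#\Theta_n\,(1+p/m)^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem in Section~\ref{proposal}]
For $n\ge2$, take $p=\lceil\sqrt{n\log n}\,\rceil$ and set
\[
b_n=(2n^{q+2})^{1/p}\Big(1+\frac p{\gamma n}\Big).
\]
Both $(\log n)/p$ and $p/n$ are $O(\sqrt{\log n/n})$, so $b_n=1+O(\sqrt{\log n/n})$. By Theorem~\ref{finite} and \eqref{assume}, $\E[(1+\Delta/2)^p]\le n^{-2}b_n^p$. Jensen's inequality now gives $\E\Delta\le2(b_n-1)$, and Markov's inequality gives $\Pr\{\Delta>2(b_n-1)\}\le n^{-2}$. The almost sure statement follows by the Borel--Cantelli lemma.
\end{proof}

\end{document}
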